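# Polylogarithmic-Depth $L^p$ Approximation of Full Attention by k-MIP Transformers and the Role of the Head Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In k-Maximum Inner Product (k-MIP) attention, each node reads only its $k$ highest-scoring keys. De Schouwer, Sáez de Ocáriz Borde and Dong proved that k-MIP transformers with two heads of dimension one and MLP width four approximate every full-attention transformer in $L^p$. Their theorem does not bound the depth. We give upper and lower bounds, and show that the depth depends sharply on the head dimension.

Fix a full-attention transformer with token dimension $d\ge2$ and inputs in the unit cube. We measure the largest entrywise error in $L^p$, on the worst cell of a fixed nontrivial dyadic subdivision of the cube. With one head of dimension two and one hidden unit per block, depth $\mathrm{polylog}(1/\epsilon)$ suffices for error $\epsilon$, independently of $k$ and of the number of nodes $N$. With one head of dimension one, depth $(1+\min\{N,\epsilon^{-2}\}/k)\,\mathrm{polylog}(1/\epsilon)$ suffices. When ties are broken lexicographically or by index, the second bound is optimal up to the logarithmic factor, for any fixed number of such heads and already for global averaging. The constructions need no positional encodings or extra coordinates. They assume exact arithmetic, and their weights depend on $N$ and $k$.

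## 1 Introduction

Graph transformers let distant nodes communicate directly, but full attention evaluates and aggregates $N^2$ interactions on a graph with $N$ nodes. Keeping only the $k$ largest scores of each query is a simple way to reduce this cost. De Schouwer et al. (2026) used this mechanism on graphs with several hundred thousand nodes, and supported it with their k-MIP Approximation Theorem. It states that for every full-attention transformer $T_{full}$, every $p\in[1,\infty)$, every compact $U\subseteq\mathbb R^{N\times d}$ and every $\epsilon>0$, some k-MIP transformer $T$ with blocks of a fixed size satisfies

$$\Big(\int_U\|T(X)-T_{full}(X)\|_p^p\,dX\Big)^{1/p}<\epsilon. \tag{1}$$

The purpose of sparsification is to save resources, so the size of $T$ matters. Standard universality proofs tabulate the target on a grid in $\mathbb R^{N\times d}$, which takes $\epsilon^{-\Theta(Nd)}$ blocks for fixed $N$ (Yun et al., 2020a). We ask how many blocks are really needed.

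Our contributions are as follows. The upper bounds concern a fixed target with $d\ge2$. The error measure is that of Definition 2, with a fixed nontrivial subdivision.

- **Polylogarithmic depth.** One head of dimension two and one hidden unit per block reach error $\epsilon$ with $\mathrm{polylog}(1/\epsilon)$ blocks. The bound is the same for all $N$ and $k$, including $k=1$ (Theorem 1(a)).
- **The optimal depth of the original architecture.** With heads of dimension one, the worst-case depth is $1+\min\{N,\epsilon^{-2}\}/k$ up to logarithmic factors (Theorems 1(b) and 2). The lower bound assumes lexicographic or index tie-breaking and a fixed number of heads. It allows arbitrary width and positional encodings.
- **A quantitative form of (1).** For $U$ inside the unit cube, (1) holds at depth $\mathrm{polylog}(N/\epsilon)$ with head dimension two, and at depth $(1+N/k)\,\mathrm{polylog}(N/\epsilon)$ in a subclass of the original architecture. For any fixed $N$ and compact $U$, both depths are polylogarithmic in $1/\epsilon$ (Corollary 4).

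## 2 Related work

### 2.1 Approximation by transformers

Yun et al. (2020a) proved $L^p$ universality of full-attention transformers with blocks of constant size. Yun et al. (2020b) treated prescribed sparsity patterns, and Cheng et al. (2025) gave a general qualitative criterion. The theorem of De Schouwer et al. (2026) is the counterpart for k-MIP attention, and is the result that we strengthen.

Rates for Hölder or Sobolev targets have exponents that deteriorate with $Nd$ (Siegel et al., 2026; de Feo, 2026). Guarantees independent of $N$ are known for approximators with full attention, which can average all tokens in one layer (Furuya et al., 2024; Takeshita and Imaizumi, 2025). Averaging is exactly the operation that k-MIP attention lacks.

### 2.2 Simulating dense attention

Truncating a single layer to its top $k$ scores is inaccurate when attention is diffuse (Joshi et al., 2026). Among multi-layer simulations, the closest to Theorem 1(b) is that of Cai et al. (2023). Under assumptions on the node features, they simulate a full-attention layer by $O(N)$ layers of message passing with a virtual node.

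Ding (2026) proves average-case lower bounds for top-$k$ transformers with arbitrary pairwise scores, Boolean inputs and states of bounded bit length. The resulting depth bounds are at most logarithmic in $N$. That paper also notes that, when positions are available, tokens can be aggregated along a $k$-ary tree. Theorem 2 is restricted to heads of dimension one, but it allows real-valued states and is linear in $N/k$ at high accuracy.

### 2.3 Techniques

Several ingredients of our proofs are borrowed:

- computing on the digits of a real number (Moore, 1990; Siegelmann and Sontag, 1995);
- residual layers with one hidden unit (Lin and Jegelka, 2018);
- reducing softmax attention to moments by polynomial expansion (Alman and Song, 2023);
- attention as the routing step of a parallel algorithm (Sanford et al., 2024), with the familiar device of placing keys on a parabola;
- random node identifiers (Abboud et al., 2021; Sato et al., 2021);
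- Le Cam's two-point method, and the counting of linear pieces (Yarotsky, 2017).

To our knowledge, the resulting depth bounds for k-MIP transformers are new.

## 3 Setting

The rows $x_1,\dots,x_N$ of $X\in\mathbb R^{N\times d}$ are called tokens, and $\|\cdot\|_\infty$ denotes the largest absolute entry. A head of dimension $m$ has matrices $W_Q,W_K,W_V\in\mathbb R^{d\times m}$ and $W_O\in\mathbb R^{m\times d}$. For each $i$, it retains the $\min\{k,N\}$ indices $j$ with the largest scores $\langle x_iW_Q,x_jW_K\rangle/\sqrt m$. It returns the softmax-weighted average of $x_jW_VW_O$ over these indices. Full attention retains all indices.

**Definition 1 (Transformer classes).** A block adds the outputs of $h$ heads of dimension $m$ to each token. It then applies $x\mapsto x+\mathrm{MLP}(x)$, where the MLP has biases and one hidden layer of $r$ ReLU units. The classes $\mathcal T^{h,m,r}_{\text{k-MIP}}$ and $\mathcal T^{h,m,r}_{full}$ consist of the compositions of one or more such blocks. The *depth* is the number of blocks.

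These are the classes of De Schouwer et al. (2026), who prove (1) with $T\in\mathcal T^{2,1,4}_{\text{k-MIP}}$. Setting weights to zero shows that $\mathcal T^{1,1,1}_{\text{k-MIP}}\subseteq\mathcal T^{2,1,4}_{\text{k-MIP}}$. The shapes of the weights do not involve $N$, so a fixed $T_{full}$ acts on inputs of every size.

**Ties.** Our upper bounds hold for every measurable tie-breaking rule. The lower bounds assume a *standard* rule: equal scores are ordered either by node index, or lexicographically by the current token vectors and then by index. The second rule makes each block permutation equivariant.

**Definition 2 (Worst-cell error).** For $\sigma\in\{1,\frac12,\frac14,\dots\}$, divide $[0,1]^{N\times d}$ into cubes of side $\sigma$, called $\sigma$-cells. Put

$$\mathcal E_{p,\sigma}(T,f)=\max_{\sigma\text{-cells }Q}\Big(\frac1{|Q|}\int_Q\|T(X)-f(X)\|_\infty^p\,dX\Big)^{1/p}.$$

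Thus an adversary chooses the first $\log_2(1/\sigma)$ binary digits of every feature, and the remaining digits are random. The case $\sigma=1$ is the ordinary $L^p$ error on the cube, and decreasing $\sigma$ can only increase the error. Cells matter for large $N$. Under the uniform law on the whole cube, the empirical distribution of the tokens is nearly deterministic, so a network could simply store it. For $\sigma\le\frac12$ this is no longer possible.

## 4 Expressive power at bounded depth

### 4.1 Efficient approximation of full-attention transformers

**Theorem 1 (Quantitative k-MIP Approximation Theorem).** *Let $T_{full}$ be a full-attention transformer with token dimension $d\ge2$, and let $p\in[1,\infty)$. There is a constant $C$, depending only on $T_{full}$ and $p$, with the following property. Let $N,k\ge1$, $\epsilon\in(0,\frac12]$ and $\sigma\in\{1,\frac12,\frac14,\dots\}$, and write $\ell=\log_2\frac1{\epsilon\sigma}$. Then $\mathcal E_{p,\sigma}(T,T_{full})\le\epsilon$ holds*

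*(a) for some $T\in\mathcal T^{1,2,1}_{\text{k-MIP}}$ of depth at most $C\ell^{2d+8}$;*

*(b) for some $T\in\mathcal T^{1,1,1}_{\text{k-MIP}}$ of depth at most*
$$C\Big(1+\frac{\min\{N,\epsilon^{-2}\}}k\Big)\ell^{2d+8}.$$

The proof is in Appendix A. Each token first packs the leading digits of its features into one coordinate, which frees a second coordinate for computation. Its lower digits decide whether it joins a sample of about $\epsilon^{-2}\log(1/\epsilon)$ tokens, and give it an address. Each layer of $T_{full}$ is then evaluated from polylogarithmically many moments of the sample. A head of dimension two adds these moments along a binary tree of addresses. A head of dimension one adds them $k$ tokens at a time.

### 4.2 Lower bounds

Let $f_{mean}$ add $\frac1N\sum_jx_{j1}$ to the first coordinate of every token. This is a single block of $\mathcal T^{1,1,1}_{full}$ with $W_Q=0$.

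**Theorem 2 (Heads of dimension one).** *There is an absolute constant $c>0$ such that the following holds for all $N,d,k,h,r\ge1$. Let $T\in\mathcal T^{h,1,r}_{\text{k-MIP}}$ have depth $L$ and use a standard tie-breaking rule.*

*(a) If $\mathcal E_{p,\sigma}(T,f_{mean})\le\epsilon$ for some $p\ge1$ and $\sigma\le\frac12$, then*
$$L\ge c\,\frac{\min\{N,\epsilon^{-2}\}}{hk}.$$

*(b) If $\int_{[0,1]^{N\times d}}\|T(X)_i-f_{mean}(X)_i\|_\infty\,dX\le c/\sqrt N$ for some node $i$, then $L\ge cN/(hk)$.*

*Both statements remain true if arbitrary Borel maps are applied to each token before, between and after the attention layers. These maps may depend on the node index and may change the token dimension.*

The next result shows that no bound valid for all $N$ and $k$, such as Theorem 1(a), can be sublogarithmic in $1/\epsilon$.

**Proposition 3.** *Let $N=2$ and $k=1$, and fix $d,h,m,r$ and a standard tie-breaking rule. There is a one-block full-attention transformer $f$ such that every $T\in\mathcal T^{h,m,r}_{\text{k-MIP}}$ with $\mathcal E_{1,1}(T,f)\le\epsilon$ has depth $\Omega(\log(1/\epsilon))$.*

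Both results are proved in Appendix B.

### 4.3 Consequences

**Comparison to the original theorem.** Our bounds translate directly into the error measure of (1).

**Corollary 4.** *Fix $T_{full}$ with $d\ge2$, and fix $p\in[1,\infty)$. For all $N,k\ge1$, $\epsilon\in(0,\frac12]$ and compact $U\subseteq[0,1]^{N\times d}$, inequality (1) holds*

- *for some $T\in\mathcal T^{1,2,1}_{\text{k-MIP}}$ of depth $O(\log^{2d+8}(N/\epsilon))$;*
- *for some $T\in\mathcal T^{1,1,1}_{\text{k-MIP}}$ of depth $O((1+N/k)\log^{2d+8}(N/\epsilon))$.*

*For $U\subseteq[-R,R]^{N\times d}$, the same holds with $N+\log(1/\epsilon)$ in place of $\log(N/\epsilon)$ and with constants that also depend on $R$.*

*Conversely, take the target $f_{mean}$, $U=[0,1]^{N\times d}$, $p\le2$ and $\epsilon\le c$. Under a standard tie-breaking rule, every $T\in\mathcal T^{2,1,4}_{\text{k-MIP}}$ satisfying (1) has depth at least $cN/(2k)$.*

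*Proof.* The left side of (1) is at most $(Nd)^{1/p}\mathcal E_{p,1}(T,T_{full})$, so Theorem 1 gives the first claim.

On a bounded set, a token-wise affine map takes $O(1)$ blocks (Appendix A.1). We may therefore rescale $[-R,R]$ to $[0,1]$, absorbing the rescaling into the target and its inverse into the approximator. This contributes a further factor $(2R)^{Nd/p}$ to the error, which gives the second claim.

Finally, (1) on the unit cube implies that some node has mean error at most $\epsilon N^{-1/p}\le c/\sqrt N$. Theorem 2(b) applies. ∎

**The role of the head dimension.** Fix $d\ge2$, $h$, $k$ and $\sigma=\frac12$, take a standard tie-breaking rule, and let $N\ge\epsilon^{-2}$. Approximating $f_{mean}$ takes $\Omega(\epsilon^{-2})$ blocks of any width when $m=1$, and $\mathrm{polylog}(1/\epsilon)$ blocks with one hidden unit when $m=2$. The reason for this exponential gap is that a scalar query influences the ranking of the keys only through its sign. All nodes then read from the same few tokens.

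**The role of $k$.** With head dimension one, increasing $k$ reduces the optimal depth proportionally, up to logarithmic factors, until $k$ reaches $\min\{N,\epsilon^{-2}\}$. With head dimension two, $k=1$ already gives polylogarithmic depth.

## 5 Conclusion and limitations

For $d\ge2$ and in worst-cell $L^p$ error, a fixed full-attention transformer has k-MIP approximations whose parameter count is polylogarithmic in the accuracy and independent of the number of nodes. Under standard tie-breaking and for fixed $k$, this requires head dimension at least two.

These are statements about representation in exact arithmetic. The constructions use large weights that depend on $N$ and $k$, and store many digits in one coordinate. We make no claim about training or about the cost of the top-$k$ search. The constant $C$ may grow quickly with the weights and depth of the target, and we have not determined the optimal power of the logarithm.

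## Appendix A: Proof of Theorem 1

Implied constants depend only on $T_{full}$, including $d$, and on $p$. We may assume $k\le N$. It suffices to reach error $O(\epsilon)$, since $\epsilon$ can then be divided by a constant. The first two coordinates of a token are denoted $u$ and $v$.

### A.1 Computation inside a token

A *neuron* is a block with zero attention and one hidden unit. On a bounded set of tokens, each of the following operations is realized exactly by $O(1)$ neurons.

**(N1)** *Any affine map.* With a large bias, a neuron realizes any affine map whose linear part differs from the identity by rank at most one. By Gaussian elimination, every matrix is a product of $O(d^2)$ such linear parts: shears, swaps, and scalings of one coordinate, possibly by zero.

**(N2)** *Adding $\varphi$ of one coordinate to a different coordinate*, where $\varphi$ is continuous and piecewise linear with $O(1)$ breakpoints. Write $\varphi$ as a constant plus a linear combination of ReLUs, and add the terms one at a time.

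**Lemma 5 (Bit transfer).** *Let $0<\zeta<\frac12$. There are $O(1)$ neurons that leave the other coordinates unchanged and map*
$$(u,v)\mapsto\Big(2u-\beta,\ \frac{v+\beta}2\Big),\qquad\beta=\mathbb 1[u\ge\tfrac12],$$
*for all $u\in[0,1]\setminus(\frac12-\zeta,\frac12)$ and $v\in[0,1-\zeta]$.*

*Proof.* Add to $v$ a ramp function of $u$ that is $0$ for $u\le\frac12-\zeta$ and $1$ for $u\ge\frac12$. Double $u$. Subtract from $u$ a ramp function of the new $v$ that is $0$ for $v\le1-\zeta$ and $1$ for $v\ge1$. Halve $v$. ∎

We call this a *transfer* from the source $u$ to the destination $v$. It applies to any two coordinates. If both range over finite subsets of $[0,1)$, a suitable $\zeta$ always exists.

A token *holds the word* $y\in\{0,1\}^n$ if it equals $(\sum_j2^{-j}y_j,0,\dots,0)$. Boolean circuits have fan-in two, and their size counts inputs, gates and outputs.

**Lemma 6 (Circuits).** *A map on words computed by a circuit of size $G$ is realized by $O(G^2)$ neurons.*

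*Proof.* Appending zeros to a word does not change the token. So assume that the word has length $n=O(G)$, with $n\ge3$ and with a place for every input, gate and output.

For $\varphi$ as in (N2), we can map $(u,0)\mapsto(u,\varphi(u))\mapsto(\varphi(u),0)$ with $O(1)$ neurons. Grouped by their first three bits, the words lie in eight disjoint closed intervals. Any map that is affine on each interval extends to such a $\varphi$. This covers two operations:

- replacing the first three bits by any function of them, which is a translation on each interval;
- the rotation $y_1\cdots y_n\mapsto y_2\cdots y_ny_1$, which is $u\mapsto2u-y_1+2^{-n}y_1$.

View the word as a circular tape. Swapping the first two bits and then rotating carries a bit one place along the tape. Hence any bit can be moved to any place in $O(n)$ operations, and each gate can be evaluated in $O(n)$ operations. Finally, move the outputs to the front and erase the remaining bits. ∎

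**Lemma 7 (Reading the input).** *Let $q,b\ge1$ be integers, let $\pi\in(0,1]$ and let $\eta>0$. For a token $x\in[0,1)^d$, put $z=2^{-q}\lfloor2^qx\rfloor$, and let $\rho\in[0,1)$ be the first coordinate of $2^q(x-z)$. There are $O(q+b)$ neurons that map every $x$ outside a set of measure at most $\eta$ to a word containing, in fixed positions,*

- *the digits of $z$;*
- *the bit $\mathbb 1[\rho\ge\pi]$;*
- *if $\rho<\pi$, the $b$ digits of the address $a=\lfloor2^b\rho/\pi\rfloor$.*

*Proof.* Perform the following steps.

1. Halve $v$, and transfer $q$ bits from $u$ to $v$. Now $u=\rho$.
2. Replace $u$ by $\min\{u/(2\pi),1\}$, using a scaling and the neuron $u\mapsto u-\mathrm{ReLU}(u-1)$.
3. Transfer $b+1$ more bits from $u$ to $v$. The first is $\mathbb 1[\rho\ge\pi]$. If it is zero, the others are the digits of $a$.
4. Set $u=0$, transfer the $q+b+1$ stored bits from $v$ back to $u$, and double $v$. This restores the original value of $v$.
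5. For each of the coordinates $2,\dots,d$, transfer $q$ bits from it to $u$ and then set it to zero.

We check the hypotheses of Lemma 5. A destination that starts in $[0,\frac12]$ is at most $1-2^{-n-1}$ after $n$ transfers. For small $\zeta$, this gives the condition on every destination, and also the condition on the sources in step 4. The intended values of the other sources are finitely many functions of $x$ that do not depend on $\zeta$. The set of $x$ for which one of them lies in $(\frac12-\zeta,\frac12)$ decreases to the empty set as $\zeta\downarrow0$. Its measure is therefore at most $\eta$ for small $\zeta$. ∎

The number of neurons does not depend on $\pi$ or $\eta$. This is what keeps $N$ out of the depth.

### A.2 Communication between tokens

**Lemma 8 (Two primitives).** *Suppose that each token $i$ holds a word of $w$ bits, identified with an integer $0\le y_i<2^w$. The following hold however ties are broken.*

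*(Sum) Suppose that a fixed field of $y_i$ contains an integer $g_i\ge0$, and that the sum $\Sigma$ of the $k$ largest $g_i$ is below $2^w$. A transformer in $\mathcal T^{1,1,1}_{\text{k-MIP}}$ of depth $O(w^2)$ appends $\Sigma$ to every word.*

*(Lookup) Suppose that fixed fields of $y_i$ contain a $b$-bit address $a_i$ and a bit declaring $i$ a sender or a receiver, and that the senders have distinct addresses. A transformer in $\mathcal T^{1,2,1}_{\text{k-MIP}}$ of depth $O((w+b^2)^2)$ appends to every word $y_i$ the word $y_j$ of some token $j$. If $i$ is a receiver and some sender has address $a_i$, then $j$ is that sender.*

*Proof.* We use two conversions. First, if a circuit computes two nonnegative $n$-bit integers from the word, we can place them in $(u,v)$ by Lemma 6, $n$ transfers and a scaling.

Second, if $u$ is within $\frac14$ of an integer $Y\in[0,2^n)$, we can recover the digits of $Y$ exactly. Map $(u,v)$ to $(2^{-n}(u+\frac12),0)$, transfer $n$ bits from $u$ to $v$, and map $(u,v)$ to $(v,0)$. Every source is at distance at least $2^{-n-2}$ from $\frac12$, so Lemma 5 applies. It therefore suffices to produce the desired integer up to an error of $\frac14$.

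*Sum.* Place token $i$ at $(1+y_i,\ g_i)$. Use query $u$, key $\tau v$ with $\tau>0$, value $v$, and output vector $k2^we_1$. All queries are positive, so every token retains $k$ largest values $g_j$. The scores lie in $[0,\tau4^w]$, so the softmax weights tend uniformly to $1/k$ as $\tau\to0$. For small $\tau$, the new first coordinate is within $\frac14$ of $1+y_i+2^w\Sigma$. This integer determines $y_i$ and $\Sigma$.

*Lookup.* Put $K=2^{2w+6}$, and note that $b\le w$. Place token $i$ at

$$P_i=(u_i,v_i)=\begin{cases}K^2\,(a_i,\ 4^b-a_i^2)+(y_i,0)&\text{if $i$ is a sender},\\ K\,(2a_i,\ 1)+(y_i,0)&\text{if $i$ is a receiver}.\end{cases}$$

Then $y_i=u_i\bmod K$ and $v_i\ge1$. For a receiver $i$ and a sender $j$,

$$\langle P_i,P_j\rangle=K^3\big(4^b+a_i^2-(a_i-a_j)^2\big)+\big(K^2a_jy_i+2Ka_iy_j+y_iy_j\big),$$

and the last bracket lies in $[0,K^3)$. For two receivers, $\langle P_i,P_j\rangle\le5K^24^w<K^3$. Hence a sender with address $a_i$, if there is one, is the unique maximizer of $\langle P_i,P_j\rangle$.

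To control all other queries, let $\Gamma=2^{O(w)}$ be a power of two larger than every possible coordinate, and use the score

$$\lambda\Big(\langle P_i,P_j\rangle+\Gamma^{-4}v_i(\Gamma u_j+v_j)\Big),\qquad\lambda>0.$$

This is a bilinear form on $\mathbb R^2$, so a head of dimension two realizes it. The inner products are integers, and the added term lies in $[0,1/\Gamma)$. Strict inequalities between inner products are thus preserved. For fixed $i$, the added term is an injective function of $P_j$. So distinct points $P_j$ have scores at least $\lambda\Gamma^{-4}$ apart.

It follows that all maximizers for query $i$ occupy one point $P_j$. At least one of them is retained, and the other retained tokens have total weight at most $k\exp(-\lambda\Gamma^{-4})$. Use value $u$ and output vector $\Gamma e_1$. For large $\lambda$, the new first coordinate is within $\frac14$ of $u_i+\Gamma u_j$, from whose digits we read $y_i$ and $y_j$.

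The circuits involved have size $O(w)$ for Sum and $O(w+b^2)$ for Lookup. Lemma 6 gives the depth bounds. ∎

**Lemma 9 (Adding over a sample).** *Suppose that the words have $w$ bits, and that they mark a nonempty set $S$ of at most $n<2^w$ tokens. Suppose that the marked tokens have distinct $b$-bit addresses and hold integers $g_i\ge0$ with $\sum_{i\in S}g_i<2^w$. Then this total can be appended to every word using either*

*(a) $2b+1$ Lookups, or*

*(b) $(b+1)\lceil n/k\rceil$ Sums.*

*Intermediate words have $O(w)$ bits, and the circuits between calls have size $O(w)$.*

*Proof.* Data appended by a call are erased after use.

(a) Initially the marked tokens are *alive*. We maintain that the alive tokens have distinct addresses and that their partial sums add up to the total. In each Lookup, every token that is not a sender is a receiver. A receiver can tell whether its request succeeded, because the returned word contains a role and an address. Repeat the following stage $b$ times.

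1. Alive tokens with odd addresses send. An alive token with even address $a$ requests $a+1$ and, on success, adds the partial sum it receives to its own.
2. Alive tokens with even addresses send. An alive token with odd address $a$ requests $a-1$ and, on success, ceases to be alive.
3. Every alive token replaces its address $a$ by $\lfloor a/2\rfloor$.

Each stage preserves the invariant. At the end exactly one token is alive, and its address is $0$. It sends the total to all other tokens in one more Lookup.

(b) Repeat the following $\lceil n/k\rceil$ times. Let $n(t)$ count the marked, unprocessed tokens with address at most $t$. If all tokens know $t$, a Sum of indicators gives them $\min\{k,n(t)\}$. By binary search with $b$ Sums, all tokens find the least $t$ with $n(t)\ge k$, or take $t=2^b-1$ if there is none.

Since addresses are distinct, the tokens counted by $n(t)$ are either exactly $k$ tokens or all the remaining ones. In one more Sum, these tokens contribute $g_i$ and all others contribute $0$. Every token adds the result to a running total, and the contributing tokens become processed. ∎

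### A.3 Reducing full attention to sums

Let $T_{full}$ have $L_0$ blocks. On tokens $x_1,\dots,x_N$, each of its heads sends a query token $x$ to

$$\frac{\frac1N\sum_je^{xAx_j^\top}x_j}{\frac1N\sum_je^{xAx_j^\top}}\,V$$

for fixed matrices $A$ and $V$. The fraction is a convex combination of tokens. Hence there is a power of two $B$, independent of $N$, such that for inputs in the unit cube all states lie in $\mathcal B=[-B,B]^d$.

Let $\Psi$ be the finite family consisting of the functions $(x,y)\mapsto e^{xAy^\top}$ and their products with the coordinates of $y$, over all heads. These functions are bounded and Lipschitz on $\mathcal B\times\mathcal B$. The denominators above are at least some $c_0>0$. So block $t$ has the form

$$x_i\mapsto\Phi_t\Big(x_i,\ \Big(\frac1N\sum_j\psi(x_i,x_j)\Big)_{\psi\in\Psi}\Big). \tag{2}$$

In defining $\Phi_t$, we replace each denominator by its maximum with $c_0$. Then $\Phi_t$ does not depend on $N$, is Lipschitz on bounded sets, and consists of $O(1)$ arithmetic operations and maxima. By induction, $T_{full}$ is Lipschitz on the unit cube for $\|\cdot\|_\infty$, with a constant independent of $N$.

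Fix $Z\in[0,1]^{N\times d}$, and let $z_j^{(t)}$ be the state of token $j$ after $t$ blocks of $T_{full}$. Call a nonempty set $S\subseteq\{1,\dots,N\}$ *representative* if

$$\Big|\frac1{|S|}\sum_{j\in S}\psi(x,z_j^{(t)})-\frac1N\sum_{j=1}^N\psi(x,z_j^{(t)})\Big|\le\epsilon\qquad\text{for all }t<L_0,\ \psi\in\Psi,\ x\in\mathcal B.$$

**Lemma 10 (Sampling).** *Let $s=\lceil C_1\epsilon^{-2}\log_2(1/\epsilon)\rceil$ for a sufficiently large constant $C_1$. Let $S$ contain each index independently with probability $\pi=\min\{1,s/N\}$. With probability at least $1-\epsilon^p$, the set $S$ is representative and $|S|\le\min\{N,2s\}$.*

*Proof.* This is clear if $\pi=1$. Otherwise $\mathbb E|S|=s$, and the Chernoff bound gives $s/2\le|S|\le2s$ except with probability $2e^{-s/8}$.

Fix $t,\psi,x$, and let $\xi_j$ be $\psi(x,z^{(t)}_j)$ minus its average over all $j$. The sum $\sum_j\mathbb 1[j\in S]\,\xi_j$ has independent bounded terms, mean zero and variance $O(s)$. By Bernstein's inequality, its absolute value exceeds $\epsilon s/4$ with probability at most $2e^{-\Omega(\epsilon^2s)}$. Outside these two events, the discrepancy at $(t,\psi,x)$ is at most $\epsilon/2$.

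Take a union bound over $t$, $\psi$ and a net of $O(\epsilon^{-d})$ points of $\mathcal B$ whose mesh is a small multiple of $\epsilon$. For large $C_1$, the total failure probability is at most $\epsilon^p$. The Lipschitz property extends the bound from the net to $\mathcal B$. ∎

**Lemma 11 (Simulation).** *Suppose that the entries of $Z$ have $O(\ell)$ binary digits and that token $i$ holds $z_i$. Suppose that a representative set $S$ with $|S|\le\min\{N,2s\}$ is marked and has distinct addresses of $O(\ell)$ bits. Then every token can compute its row of $T_{full}(Z)$ to within $O(\epsilon)$. This takes $L_0$ applications of Lemma 9 with $w=O(\ell^{d+1})$, and $O(1)$ further circuits of size $O(\ell^{d+3})$. The circuits do not depend on $Z$ or $S$.*

*Proof.* Each token keeps its mark and its original address. It also maintains an approximation $\hat z_i\in\mathcal B$, with $O(\ell)$ bits, of its current state. Let $\Delta_t$ be the largest error after $t$ blocks, so that $\Delta_0=0$.

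The exponents $xAy^\top$ are bounded on $\mathcal B\times\mathcal B$. By Taylor's theorem there is $D=O(\ell)$ such that, in multi-index notation,

$$e^{xAy^\top}=\sum_{|\alpha|\le D}\frac{(xA)^\alpha}{\alpha!}\,y^\alpha+O(\epsilon).$$

Up to an error $O(\epsilon)$, each average $|S|^{-1}\sum_{j\in S}\psi(\hat z_i,\hat z_j)$ is therefore a linear combination, with coefficients $(\hat z_iA)^\alpha/\alpha!$, of the moments

$$\frac1{|S|}\sum_{j\in S}\hat z_j^{\,\alpha'},\qquad|\alpha'|\le D+1.$$

There are $O(\ell^d)$ moments. All monomials and coefficients have magnitude $2^{O(\ell)}$ and are products of $O(\ell)$ bounded factors. Fixed-point arithmetic with $O(\ell)$ bits, with the target's weights rounded to the same precision, thus keeps the total rounding error at $O(\epsilon)$.

Each marked token computes its monomials, and scales and shifts them by fixed amounts to obtain nonnegative integers. It packs these integers, together with the number $1$, into separate fields of a single integer $g_i$. Since $|S|\le2s=2^{O(\ell)}$, fields of $O(\ell)$ bits prevent carries between fields. Lemma 9 then tells every token $|S|$ and all the moments.

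Each token now evaluates the linear combinations, applies $\Phi_{t+1}$ to accuracy $O(\epsilon)$, and clips the result to $\mathcal B$. The local work is $O(\ell^{d+1})$ arithmetic operations, each with a circuit of size $O(\ell^2)$.

Compare the computed averages with those in (2) at the true states. Truncation and rounding contribute $O(\epsilon)$. Replacing the $\hat z_j$ by the true states contributes $O(\Delta_t)$. Replacing $S$ by all indices contributes at most $\epsilon$. Clipping does not increase the error. Hence $\Delta_{t+1}=O(\Delta_t+\epsilon)$, and $\Delta_{L_0}=O(\epsilon)$. ∎

### A.4 Assembling the transformer

Let $q=\lceil\ell\rceil$ and $\delta=2^{-q}\le\min\{\epsilon,\sigma\}$. Take $s$ and $\pi$ from Lemma 10. Choose $b=O(\log(1/\epsilon))$ with $(2s)^22^{-b}\le\epsilon^p$, and put $\eta=\epsilon^p\delta^d/N$. The transformer $T$ has four parts.

1. Apply Lemma 7, and mark the tokens with $\rho_i<\pi$.
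2. Apply Lemma 11, using Lemma 9(a) for part (a) of the theorem and Lemma 9(b) for part (b).
3. Write the computed vector into the $d$ coordinates. For this, express its entries, shifted by $B$ and divided by $4B$, as binary fractions. Transfer the digits of entries $2,\dots,d$ to their coordinates, and undo the affine change.
4. Clip each coordinate to $[-B,B]$ with the neurons $t\mapsto t-\mathrm{ReLU}(t-B)$ and $t\mapsto t+\mathrm{ReLU}(-B-t)$. These work on all of $\mathbb R$.

**Error.** Let $X$ be uniform on a $\delta$-cell with lower corner $Z$. The remainders $\rho_i$ are independent and uniform on $[0,1)$. So the marked set $S$ is distributed as in Lemma 10, and given $S$ the addresses are independent and uniform. Each of the following events has probability at most $\epsilon^p$:

- some token lies in the exceptional set of Lemma 7;
- the conclusion of Lemma 10 fails;
- $|S|\le2s$ and two marked tokens have the same address.

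Outside these events, $\|T(X)-T_{full}(Z)\|_\infty=O(\epsilon)$. Also $\|T_{full}(Z)-T_{full}(X)\|_\infty=O(\delta)$ by the Lipschitz bound. On these events, the error is at most $2B$ by part 4. Thus the mean of $\|T(X)-T_{full}(X)\|_\infty^p$ over every $\delta$-cell is $O(\epsilon^p)$. Every $\sigma$-cell is a union of $\delta$-cells, so $\mathcal E_{p,\sigma}(T,T_{full})=O(\epsilon)$.

**Depth.** By Lemmas 6 and 8, each circuit and each primitive takes $O(\ell^{2d+6})$ blocks. Reading and writing take $O(\ell)$ further blocks. Part (a) uses $O(\ell)$ circuits and primitives. Part (b) uses

$$O\Big(\ell\Big\lceil\frac{\min\{N,2s\}}k\Big\rceil\Big)=O\Big(\ell^2\Big(1+\frac{\min\{N,\epsilon^{-2}\}}k\Big)\Big)$$

of them. This proves Theorem 1. ∎

## Appendix B: Proofs of the lower bounds

A top-$k$ operation inspects all $N$ tokens, so counting the retained tokens does not by itself give a lower bound. We show that, for estimating a mean, each selected token carries about as much information as one independent sample.

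### B.1 Selection procedures

Fix a node $i_0$. A *selection procedure* first reveals $x_{i_0}$ and then runs for a fixed number $n\le N-1$ of rounds. In each round it chooses a total preorder on the pairs $(i,x)\in\{1,\dots,N\}\times[0,1]^d$, in which pairs with different indices are never tied. The preorder may depend on everything revealed so far, and comparisons are Borel in the pairs and in this history. The procedure then reveals the best pair $(i,x_i)$ among the unrevealed indices. The *transcript* is the sequence of revealed pairs.

**Lemma 12.** *For $T$ as in Theorem 2, the output $T(X)_{i_0}$ is a function of the transcript of a selection procedure with at most $3hkL$ rounds.*

*Proof.* We maintain that the current state of every token $j$ is a known Borel function of $j$, $x_j$ and the transcript. Token-wise maps preserve this property, even if they depend on the index or change the dimension.

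For a head of dimension one, order the pairs $(j,x)$ in three ways, according to the state that token $j$ would have on input $x$:

- by decreasing key, followed by the tie-breaking rule;
- by increasing key, followed by the tie-breaking rule;
- by the tie-breaking rule alone.

Run $k$ rounds with each order, stopping if all tokens have been revealed. For each order, the best $k$ of all $N$ tokens are now revealed, and they are the best $k$ among the revealed tokens.

A positive query retains the best $k$ tokens in the first order, a negative query those in the second, and a zero query those in the third. So the output of the head at token $j$ is a function of $j$, $x_j$ and the transcript. Repeat this for all heads of a layer, and then for all layers. ∎

Let $\mu_0$ be the uniform law on $[0,1]^d$. Let $\mu_1$ have density $1+\gamma$ where the first coordinate exceeds $\frac12$, and density $1-\gamma$ elsewhere.

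**Lemma 13.** *Let $0<\gamma\le\frac1{24}$. Let $P_0$ and $P_1$ be the laws of the transcript of an $n$-round selection procedure under $\mu_0^{\otimes N}$ and $\mu_1^{\otimes N}$. Then*
$$\mathrm{KL}(P_0\,\|\,P_1)\le C_2\gamma^2(n+1)$$
*for an absolute constant $C_2$.*

*Proof.* Revealing $x_{i_0}$ contributes $-\frac12\log(1-\gamma^2)\le\gamma^2$. By the chain rule, it suffices to bound the conditional divergence of each round by $O(\gamma^2)$.

Condition on the transcript so far. By induction on the rounds, the unrevealed tokens are independent under either hypothesis. Token $i$ has its original law conditioned on the set of values that would have lost all previous rounds. This set is the same under both hypotheses, and almost surely has positive measure. Call the two conditional laws $\nu_i$ and $\nu_i'$. Then

$$\frac{d\nu_i'}{d\nu_i}\in\Big[\frac{1-\gamma}{1+\gamma},\frac{1+\gamma}{1-\gamma}\Big]\subseteq[1-3\gamma,\,1+3\gamma].$$

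For a pair $\omega$, let $\kappa_i(\omega)$ and $\kappa'_i(\omega)$ be the probabilities, under $\nu_i$ and $\nu'_i$, that $(i,x_i)$ is strictly better than $\omega$. Sums and products below run over the unrevealed indices. Under the first hypothesis, the winner $\omega=(I,x)$ has law $\nu_I(dx)\prod_{i\ne I}(1-\kappa_i(\omega))$, and similarly under the second. These two laws are mutually absolutely continuous, with likelihood ratio

$$R(\omega)=\frac{d\nu_I'}{d\nu_I}(x)\prod_{i\ne I}\frac{1-\kappa_i'(\omega)}{1-\kappa_i(\omega)}.$$

Applying the density bound to an event and to its complement gives

$$|\kappa_i'-\kappa_i|\le3\gamma\min\{\kappa_i,1-\kappa_i\}\le6\gamma\,\kappa_i(1-\kappa_i).$$

Since $|\log(1+t)|\le2|t|$ for $|t|\le\frac12$, we obtain

$$|\log R(\omega)|\le12\gamma\,(1+\Lambda(\omega)),\qquad\Lambda(\omega)=\sum_i\kappa_i(\omega). \tag{3}$$

Next we bound the tail of $\Lambda$ under the first hypothesis. Let $\omega'$ be an independent copy of the winner. Given $\omega$, the probability that $\omega'$ is not strictly better than $\omega$ is $\prod_i(1-\kappa_i(\omega))\le e^{-\Lambda(\omega)}$. At least one of $\omega,\omega'$ is not strictly better than the other. By symmetry,

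$$\Pr[\Lambda\ge t]^2\le2\Pr\big[\Lambda(\omega)\ge t,\ \omega'\text{ is not strictly better than }\omega\big]\le2e^{-t}\Pr[\Lambda\ge t].$$

Hence $\Pr[\Lambda\ge t]\le2e^{-t}$.

Finally, $\mathbb ER=1$ and $e^t-1-t\le\frac12t^2e^{|t|}$. Using (3) and $12\gamma\le\frac12$, the conditional divergence is

$$\mathbb E[R-1-\log R]\le72\gamma^2\,\mathbb E\big[(1+\Lambda)^2e^{(1+\Lambda)/2}\big]=O(\gamma^2).\qquad∎$$

### B.2 Proof of Theorem 2

Let $\bar M=\frac1N\sum_jx_{j1}$, and let $\hat M$ be the first coordinate of $T(X)_{i_0}-x_{i_0}$. By Lemma 12, $\hat M$ is a function of a transcript with at most $3hkL$ rounds.

(a) Put $\gamma=160\max\{\epsilon,N^{-1/2}\}$. If $\gamma>\frac1{24}$, then $\min\{N,\epsilon^{-2}\}$ is bounded by an absolute constant, and the claim follows from $L\ge1$ for small $c$. So assume $\gamma\le\frac1{24}$.

Since $\sigma\le\frac12$, both $\mu_0^{\otimes N}$ and $\mu_1^{\otimes N}$ are mixtures of uniform laws on $\sigma$-cells. Hence $\mathbb E|\hat M-\bar M|\le\epsilon$ under both. By Markov's inequality,

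$$\Pr\big[|\hat M-\bar M|\ge\gamma/16\big]\le\tfrac1{10}\qquad\text{under both hypotheses.} \tag{4}$$

The mean of $\bar M$ is $\frac12$ under the first hypothesis and $\frac12+\frac\gamma4$ under the second. Its variance is at most $\frac1{4N}$. By Chebyshev's inequality, it deviates from its mean by at least $\gamma/16$ with probability at most $64/(N\gamma^2)\le\frac1{400}$.

The test that compares $\hat M$ with $\frac12+\frac\gamma8$ therefore errs with probability less than $\frac14$ under each hypothesis. So $P_0$ and $P_1$ have total variation distance at least $\frac12$. Pinsker's inequality and Lemma 13 give

$$\tfrac12\le\mathrm{KL}(P_0\,\|\,P_1)\le C_2\gamma^2(3hkL+1)\le4C_2\gamma^2hkL.$$

This proves (a).

(b) Let $i_0$ be the given node, and put $\gamma=160/\sqrt N$. As before, we may assume $\gamma\le\frac1{24}$. By Markov's inequality, the event in (4) has probability at most $c/10$ under $\mu_0^{\otimes N}$.

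The density of $\mu_1^{\otimes N}$ has second moment $(1+\gamma^2)^N\le e^{160^2}$ under $\mu_0^{\otimes N}$. By Cauchy–Schwarz, the same event has probability at most $(e^{160^2}c/10)^{1/2}$ under $\mu_1^{\otimes N}$. For a small enough absolute constant $c$, (4) holds. The rest of the argument is unchanged. ∎

### B.3 Proof of Proposition 3

Let $f$ have one head whose query, key and value are all the first coordinate, with output vector $e_1$ and zero MLP. Write $a=x_{11}$ and $t=x_{21}$. The first coordinate of $f(X)_1$ is

$$g(a,t)=2a+\frac{t-a}{1+e^{-a(t-a)}}.$$

At $t=a$ we have $\partial_t^2g=a/2$. So there is an interval $J\subseteq[0,1]$ around $\frac12$ with $\partial_t^2g\ge\frac18$ on $J\times J$.

Fix $a\in J$ and all other entries of $X$ except $t$. We claim that after $L$ blocks of $T$, apart from finitely many points, $J$ splits into at most $C_3^L$ intervals on which both tokens are affine in $t$. Here $C_3\ge2$ depends only on $d,h,r$.

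Consider one such interval and the next block. Each of the $2h$ score differences is a polynomial of degree at most two. If it vanishes identically, the tie is decided by the index or by the signs of $d$ affine functions. After a bounded number of cuts, every selection is therefore constant. Since $k=1$, the attention outputs are then affine in $t$. The $2r$ ReLUs require a bounded number of further cuts. The claim follows by induction.

One of the final intervals has length $\lambda\ge|J|\,C_3^{-L}$. On it, let $E(t)$ be $g(a,t)$ minus the corresponding output of $T$. Then $E''\ge\frac18$, so for $t$ in the first third of the interval,

$$E(t)-2E(t+\lambda/3)+E(t+2\lambda/3)\ge\lambda^2/72.$$

Integrating over that third gives $\int|E|\ge\lambda^3/432$. Integrating over $a\in J$ and the remaining entries gives

$$\epsilon\ge\mathcal E_{1,1}(T,f)\ge\frac{|J|^4}{432}\,C_3^{-3L}.$$

Hence $L=\Omega(\log(1/\epsilon))$. ∎
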